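# A Short Proof that the Improved Tangential-Sphere Bounds Have the Exponent of the Tangential-Sphere Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary linear block codes with antipodal signaling over the AWGN channel, Twitto and Sason showed that the tangential-sphere bound (TSB), the improved tangential-sphere bound (ITSB) and the added-hyper-plane (AHP) bound have the same error exponent. This paper deduces the equality from one elementary inequality in the plane. At every block length $n\ge4$, the ITSB is within a factor $2$ of the TSB, and the AHP bound is within a factor $\pi\sqrt n$. Divsalar's expression for the common exponent, with its parameter restricted to $[0,1]$, is also derived directly for an arbitrary ensemble.

## 1 Introduction

The union bound says little about maximum-likelihood (ML) decoding of good codes at rates above the cut-off rate. Many of the bounds that replace it (see [6] for a survey) start from the inequality

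$$\Pr(\text{error})\le \Pr(\text{error},\ \mathbf y\in\mathcal R)+\Pr(\mathbf y\notin\mathcal R), \tag{1}$$

where $\mathbf y$ is the received vector and $\mathcal R$ is a region around the transmitted signal. Poltyrev's tangential-sphere bound (TSB) [5] takes $\mathcal R$ to be a circular cone and applies the union bound inside it. The added-hyper-plane (AHP) bound of Yousefi and Khandani [8] and the improved tangential-sphere bound (ITSB) of Yousefi and Mehrabian [9] keep the cone but use Hunter's inequality [3]. They count a pairwise error only when a second, reference, pairwise error does not occur.

Twitto and Sason [7, Theorem 1] showed that this refinement leaves the error exponent unchanged. Theirs is the only earlier proof known to us. It bounds the ITSB and the AHP bound from below by an auxiliary function, using a monotonicity property in the correlation coefficient. It then evaluates that function by a three-parameter Chernoff bound, which is optimized in three cases and must be exponentially tight. The value of the exponent is quoted from Divsalar [2].

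Here the bounds are compared term by term, so the equality of the exponents needs no asymptotic analysis. In a suitable plane a pairwise error is a half-plane, and the part of it that is still counted contains a wedge along its boundary. The noise is densest in the directions along that boundary, so the wedge carries at least its proportional share of the probability. The angle of the wedge is at least $1/\sqrt n$.

Two observations are taken from [7]: the AHP bound reduces to the TSB at the layer $w=n$, and the correlation coefficients satisfy the hypothesis of Lemma 1 below. Both are checked here.

To keep the proof self-contained, we also derive Divsalar's formula. Our upper estimate uses Chernoff's method, as in [2]. Our lower estimate conditions on the radial noise and takes the smaller of two contributions, in the spirit of the description of the TSB by Ma, Liu and Bai [4]. A related evaluation by spherical caps and Laplace's method is given by Barg [1].

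Section 2 defines the three bounds. Section 3 compares them and states the main result, and Section 4 concludes. The Appendix evaluates the exponent of the TSB.

## 2 Preliminaries

This section contains only definitions. The three bounds are those of [7, Eqs. (19), (36) and (46)], written with the noise normalized to unit variance.

### 2.1 Assumptions

All codes are binary and linear, with length $n\ge4$ and positive dimension. They are used with antipodal signaling and ML decoding over the AWGN channel, and $c\triangleq E_{\rm s}/N_0>0$. The number of codewords of Hamming weight $h$ is $A_h$.

Let $X$ be the component of the received vector along the transmitted signal, and let $Z_2,\dots,Z_n$ be the remaining components in an orthonormal basis. These variables are independent, with $X\sim N(\sqrt{2nc},1)$ and $Z_i\sim N(0,1)$. Put

$$Y\triangleq\sum_{i=2}^n Z_i^2,\qquad V\triangleq\sum_{i=3}^n Z_i^2,\qquad \Delta_h\triangleq\sqrt{\frac h{n-h}},\qquad \Delta_n\triangleq\infty .$$

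### 2.2 Tangential-Sphere Bound

The received vector lies in the cone of half-angle $\arctan t$ on the event $K_t\triangleq\{X>0,\ Y\le t^2X^2\}$. In a suitable basis, the pairwise error to a codeword of weight $h$ is, inside the cone, the event $Z_2\ge\Delta_hX$. Define

$$P_{\rm out}(t)\triangleq1-\Pr(K_t),\qquad P_h(t)\triangleq\Pr(K_t,\ Z_2\ge\Delta_hX).$$

The bound for this cone is

$$\mathrm{TSB}(t)\triangleq P_{\rm out}(t)+\sum_{h=1}^nA_hP_h(t). \tag{2}$$

### 2.3 Improved Tangential-Sphere Bound

Excluding the pairwise error to a reference word of weight $w$, with correlation coefficient $\rho\in[-1,1]$, replaces $P_h(t)$ by

$$P_{h,w}(t;\rho)\triangleq\Pr\Big(K_t,\ Z_2\ge\Delta_hX,\ \rho Z_2+\sqrt{1-\rho^2}\,Z_3\le\Delta_wX\Big)\le P_h(t). \tag{3}$$

If either weight equals $n$, then $\rho$ plays no role, since $P_{n,w}=P_n=0$ and $P_{h,n}=P_h$.

The ITSB uses a reference codeword of minimum weight $d$:

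$$\mathrm{ITSB}(t)\triangleq P_{\rm out}(t)+P_d(t)+\sum_{h=1}^nA_hP_{h,d}(t;\rho_h), \tag{4}$$

where $\rho_h\triangleq-\min\{\Delta_h\Delta_d,\ (\Delta_h\Delta_d)^{-1}\}$. We use only that $\rho_h\in[-1,0]$.

### 2.4 Added-Hyper-Plane Bound

The AHP bound adjoins to the code all words of some weight $w$ and uses them as references:

$$\mathrm{AHP}(t)\triangleq P_{\rm out}(t)+\min_{1\le w\le n}\Big\{P_w(t)+\binom nwP_{w,w}(t;\rho_{w,w})+\sum_{h\ne w}A_hP_{h,w}(t;\rho_{w,h})\Big\}, \tag{5}$$

where, for $1\le h,w<n$,

$$\rho_{w,h}\triangleq\min\Big\{\frac{\Delta_w}{\Delta_h},\frac{\Delta_h}{\Delta_w}\Big\}\quad(h\ne w),\qquad \rho_{w,w}\triangleq1-\frac n{w(n-w)}. \tag{6}$$

For an ensemble, the bounds are averaged over the code, as in [7], and $A_h$ denotes the average spectrum. The minimum in (5) may be taken before or after averaging. The symbols $\mathrm{TSB}$, $\mathrm{ITSB}$ and $\mathrm{AHP}$ without an argument denote the infima of the averaged bounds over $t>0$.

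## 3 The Error Exponents of the Three Bounds

The following lemma is the geometric step.

**Lemma 1.** Let $1\le h,w<n$ and $\rho=\cos\phi$ with $0\le\phi\le\pi$. If $\rho\Delta_h\le\Delta_w$, then for every $t>0$

$$P_{h,w}(t;\rho)\ge\min\Big\{\frac\phi\pi,\frac12\Big\}\,P_h(t).$$

*Proof.* Condition on $X,Z_4,\dots,Z_n$, with $X>0$. The density of $(Z_2,Z_3)$ times the indicator of $K_t$ has the form $g(z_2^2+z_3^2)$, where $g$ is non-increasing. Put $\beta=\Delta_hX$, and describe the half-plane $z_2\ge\beta$ in polar coordinates centered at $(\beta,0)$:

$$z_2=\beta+s\sin\alpha,\qquad z_3=-s\cos\alpha,\qquad s\ge0,\quad 0\le\alpha\le\pi .$$

The last condition in (3) holds throughout the wedge $0\le\alpha\le\phi$, because there

$$z_2\cos\phi+z_3\sin\phi=\rho\beta+s\sin(\alpha-\phi)\le\rho\beta\le\Delta_wX .$$

The mass per unit angle is

$$\int_0^\infty g(\beta^2+s^2+2\beta s\sin\alpha)\,s\,ds .$$

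As a function of $\alpha$, it is symmetric about $\pi/2$ and non-increasing on $[0,\pi/2]$. Hence the wedge carries at least the fraction $\min\{\phi,\pi/2\}/\pi$ of the mass of the half-plane. Averaging over the conditioning proves the lemma. □

**Lemma 2.** For every code or ensemble and every $t>0$,

$$\tfrac12\,\mathrm{TSB}(t)\le\mathrm{ITSB}(t)\le2\,\mathrm{TSB}(t),\qquad \frac{\mathrm{TSB}(t)}{\pi\sqrt n}\le\mathrm{AHP}(t)\le\mathrm{TSB}(t). \tag{7}$$

*Proof.* Consider first a single code. When $h=n$ or $w=n$ we have $P_{h,w}=P_h$, so Lemma 1 is needed only for weights below $n$.

In (4), $\rho_h\le0$, and Lemma 1 gives $P_{h,d}\ge P_h/2$. This is the first inequality. The second follows from (3) and $P_d\le A_dP_d\le\mathrm{TSB}(t)$.

In (5), the hypothesis $\rho_{w,h}\Delta_h\le\Delta_w$ is immediate from (6). The angle $\phi=\arccos\rho_{w,h}$ satisfies

$$\phi^2\ge1-\rho_{w,h}^2=\frac{n|h-w|}{\max(h,w)\,[n-\min(h,w)]}\ge\frac1n\qquad(h\ne w),$$

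and $\phi^2\ge2(1-\rho_{w,w})\ge8/n$ for $h=w$. Thus $P_{h,w}\ge P_h/(\pi\sqrt n)$ in every term. Since $\binom nw\ge A_w$, the third inequality holds for every choice of $w$. The choice $w=n$ turns (5) into (2), which gives the fourth.

All these comparisons are preserved by averaging over an ensemble. □

Taking infima over $t$ in (7) already shows that the three exponents coincide. It remains to identify their value. For each weight $1\le h\le n$ with $A_h>0$, we use the notation of [2, 7]:

$$\delta\triangleq\frac hn,\qquad \Delta\triangleq\sqrt{\frac\delta{1-\delta}},\qquad r(\delta)\triangleq\frac{\ln A_h}n,\qquad c_0(\delta)\triangleq\big(1-e^{-2r(\delta)}\big)\frac{1-\delta}{2\delta}.$$

If $r(\delta)>0$, let $\gamma$ be the point of $[0,1]$ nearest to

$$\gamma^*\triangleq\frac{1-\delta}\delta\left[\sqrt{\frac c{c_0(\delta)}+(1+c)^2-1}-(1+c)\right]. \tag{8}$$

If $r(\delta)\le0$, let $\gamma=1$. Define

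$$E_h\triangleq\frac12\ln\big(1-\gamma+\gamma e^{-2r(\delta)}\big)+\frac{\gamma\Delta^2c}{1+\gamma\Delta^2},\qquad E(c)\triangleq\min_{1\le h\le n:\ A_h>0}E_h . \tag{9}$$

For $h=n$ the last fraction is read as $c$. Since $A_n\le1$, this weight contributes $c-r(1)\ge c$.

**Lemma 3.** There is a constant $a$, depending only on $c$, such that for every code or ensemble

$$n^{-a}e^{-nE(c)}\le\mathrm{TSB}\le5n\,e^{-nE(c)} .$$

*Proof.* See Appendices A.1 and A.2. □

**Theorem 1. (The TSB, the ITSB and the AHP bound have the common exponent $E(c)$)** Fix $c>0$. For an arbitrary ensemble of codes as in Section 2.1, let $\mathcal B$ be any one of $\mathrm{TSB}$, $\mathrm{ITSB}$ and $\mathrm{AHP}$. Then

$$-\frac1n\ln\mathcal B=E(c)+O\Big(\frac{\ln n}n\Big),$$

where $E(c)$ is given by (9) and the implied constant depends only on $c$. In particular, along any sequence of ensembles with $n\to\infty$, the three normalized logarithms have the same lower limit and the same upper limit as $E(c)$.

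*Proof.* By Lemma 2, $|\ln\mathcal B-\ln\mathrm{TSB}|\le\ln(\pi\sqrt n)$. Now apply Lemma 3. □

**Remark 1.** In [7, Theorem 1], the parameter (8) is printed without the restriction to $[0,1]$. The restriction is necessary for the statement to hold. The simplex code has a single nonzero weight $h=(n+1)/2$, with $A_h=n$. For this code, as $n\to\infty$, we have $\gamma^*\to\infty$ and $\gamma^*(1-e^{-2r(\delta)})\to0$, so the unrestricted expression tends to $c$. However, the error probability is at least the pairwise error probability $Q(\sqrt{(n+1)c})$, where $Q$ is the Gaussian tail function, and this has exponent $c/2$. With $\gamma=1$, (9) gives the union-bound exponent $\delta c-r(\delta)$, which does tend to $c/2$.

**Remark 2.** As in [7], $r(\delta)$ is defined at length $n$, so Theorem 1 needs no regularity of the spectrum. It may be replaced by a limiting growth rate in the following setting. Suppose that the sets $\{h/n:h\ge1,\ A_h>0\}$ converge in Hausdorff distance to a closed set $S$, and that on these sets $r(\delta)$ approaches uniformly a continuous function on $[0,1]$. By (12) below, $E_h=F(\delta,r(\delta))$, where

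$$F(\delta,r)\triangleq\sup_{0<\gamma\le1}\Big\{\frac12\ln(1-\gamma+\gamma e^{-2r})+\frac{\gamma\delta c}{1-\delta+\gamma\delta}\Big\}.$$

This function is $1$-Lipschitz in $r$. It is continuous in $\delta$, by compactness for $\delta<1$ and by monotonicity at $\delta=1$. Hence $E(c)$ converges to the minimum of $F$ over $S$, evaluated at the limiting growth rate.

**Remark 3.** The degenerate layer $w=n$ is only a convenience. The choice $w=n-1$ in (5) exceeds $\mathrm{TSB}(t)$ by at most $(n+1)P_{n-1}(t)\le(n+1)e^{-(n-1)c}$. For fixed $c$, this is at most a polynomial in $n$ times $Q(\sqrt{2nc})\le P_{\rm out}(t)$. So Theorem 1 also holds when the minimum in (5) is restricted to $w<n$.

## 4 Summary and Conclusions

Each term of the ITSB and of the AHP bound retains a wedge of the corresponding term of the TSB. This fact replaces the auxiliary function, the monotonicity argument and the three-case Chernoff optimization of [7]. It also gives information at finite length. For any binary linear code of length $n\ge4$ and at any SNR, the ITSB improves on the TSB by at most a factor $2$, and the AHP bound by at most a factor $\pi\sqrt n$. Asymptotic estimates enter only in the evaluation of the TSB itself, which [7] quotes from [2] and which is carried out below.

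## Appendix

For a weight $h<n$ with $A_h>0$, let $\Delta$ and $\gamma$ be as in Section 3, and put

$$b\triangleq e^{-2r(\delta)},\qquad B\triangleq1-\gamma+\gamma b .$$

Then $A_h=b^{-n/2}$, and $b\ge1/4$ because $A_h\le2^n$. If $b\ge1$, then $\gamma=1$ and $B=b$. If $b<1$, then $b\le B\le1$.

### A.1 The Upper Bound in Lemma 3

We use $Q(z)\le e^{-z^2/2}$ for $z\ge0$, and $\mathbb E\,e^{\lambda Z_i^2/2}=(1-\lambda)^{-1/2}$ for $\lambda<1$. A Gaussian integral also gives

$$M\triangleq\mathbb E\,e^{-\gamma\Delta^2X^2/2}=\frac{1}{\sqrt{1+\gamma\Delta^2}}\exp\Big(-\frac{n\gamma\Delta^2c}{1+\gamma\Delta^2}\Big)\le B^{n/2}e^{-nE_h}.$$

We claim that some $t_h\in(0,\infty]$ satisfies

$$P_{\rm out}(t_h)\le e^{-nc}+e^{-nE_h},\qquad A_hP_h(t_h)\le4e^{-nE_h}. \tag{10}$$

Here $t=\infty$ denotes the limit, in which the cone becomes $\{X>0\}$.

If $b\ge1$, take $t_h=\infty$. Then $P_{\rm out}(t_h)=\Pr(X\le0)\le e^{-nc}$ and $A_hP_h(t_h)\le b^{-n/2}M\le e^{-nE_h}$.

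If $b<1$, take $t_h^2=\Delta^2/(1-b)$. Outside the cone, either $X\le0$ or $(1-b)Y>\Delta^2X^2$. Therefore

$$P_{\rm out}(t_h)-e^{-nc}\le\mathbb E\,e^{\gamma[(1-b)Y-\Delta^2X^2]/2}=B^{-(n-1)/2}M\le e^{-nE_h}.$$

Inside the cone, $Z_2\ge\Delta X$ forces $(b^{-1}-1)V\le\Delta^2X^2$. Integrating first over $Z_2$ gives

$$P_h(t_h)\le\mathbb E\Big[e^{-\Delta^2X^2/2}\,e^{(1-\gamma)[\Delta^2X^2-(b^{-1}-1)V]/2}\Big]=(b/B)^{(n-2)/2}M .$$

Hence $A_hP_h(t_h)\le(B/b)\,e^{-nE_h}\le4e^{-nE_h}$, which proves (10).

Let $t$ be the smallest of the $t_h$, or $\infty$ if no weight below $n$ occurs. Each $P_h$ is non-decreasing in $t$, and $P_n=0$, so (10) yields

$$\mathrm{TSB}\le e^{-nc}+4n\,e^{-nE(c)}.$$

Finally, $\sum_{h\ge1}A_h\ge1$, so $A_h\ge1/n$ for some $h\ge1$. For that weight, (9) gives $E_h\le c+(\ln n)/n$. Thus $e^{-nc}\le n\,e^{-nE(c)}$, and the upper bound follows. □

### A.2 The Lower Bound in Lemma 3

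Write $p\gtrsim q$ if $p\ge n^{-a}q$ for a constant $a$ that depends only on $c$. It suffices to prove that, for every $t>0$ and every $h\ge1$ with $A_h>0$,

$$P_{\rm out}(t)+A_hP_h(t)\gtrsim e^{-nE_h}. \tag{11}$$

We use two estimates, each obtained by integrating a density over a short interval.

**(a)** For $\beta\ge0$, the interval $[\beta,\sqrt{\beta^2+1}]$ has length at least $1/(2\sqrt{\beta^2+1})$. Thus, if $\beta^2\le(1+2c)n$,

$$Q(\beta)\ge\Pr\big(\beta\le Z_2\le\sqrt{\beta^2+1}\big)\gtrsim e^{-\beta^2/2}.$$

**(b)** Let $I(s)\triangleq(s-1-\ln s)/2$, where $1/4\le s\le1+c/2$. For $k\in\{n-2,n-1\}$, Stirling's formula shows that the $\chi^2_k$ density $(z/2)^{k/2-1}e^{-z/2}/(2\Gamma(k/2))$ is $\gtrsim e^{-nI(s)}$ on $[ns,ns+3]$. Thus

$$\Pr(Y>ns+2)\gtrsim e^{-nI(s)},\qquad \Pr(V\le ns+1)\gtrsim e^{-nI(s)}.$$

For $h=n$, (11) follows from $P_{\rm out}(t)\ge Q(\sqrt{2nc})\gtrsim e^{-nc}$. For $h<n$, put

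$$x\triangleq\frac{\sqrt{2c}}{1+\gamma\Delta^2},\qquad u\triangleq\frac1B,\qquad v\triangleq\frac bB,\qquad y\triangleq\max\{u,\ v+\Delta^2x^2\}.$$

The difference $D\triangleq v+\Delta^2x^2-u$ is twice the derivative of the expression for $E_h$ in (9) with respect to $\gamma$. If $b\ge1$, then $D>0$ and $\gamma=1$. If $b<1$, substituting $1-b=2c_0(\delta)\Delta^2$ gives

$$D=\frac{1-b}{B(1+\gamma\Delta^2)^2}\Big[\frac c{c_0(\delta)}+(1+c)^2-1-(1+c+\gamma\Delta^2)^2\Big], \tag{12}$$

which has the sign of $\gamma^*-\gamma$. So $D>0$ always implies $\gamma=1$, and $D<0$ implies $\gamma=0$. Consequently

$$y=(1-\gamma)u+\gamma(v+\Delta^2x^2)=1+\gamma\Delta^2x^2 .$$

In particular $1\le y\le1+c/2$. We also have $\Delta^2x^2\le y$ and $1/4\le v\le1$, so (a) and (b) apply below. Substituting the values of $x$ and $y$ shows that

$$E_h=\tfrac12(\sqrt{2c}-x)^2+J,\qquad J\triangleq\tfrac12(y-1-\ln u). \tag{13}$$

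Now condition on a value $X\le x\sqrt n$, and consider the left side of (11).

If $tX\le\sqrt{ny+2}$, then $Y>ny+2$ places the received vector outside the cone. By (b) and $y\ge u$, this event has probability $\gtrsim e^{-nI(y)}\ge e^{-nJ}$.

If $tX>\sqrt{ny+2}$, put $\beta=\Delta x\sqrt n$. The independent events $\beta\le Z_2\le\sqrt{\beta^2+1}$ and $V\le nv+1$ together imply $Z_2\ge\Delta X$ and $Y\le ny+2$, which is a pairwise error inside the cone. By (a) and (b), their joint probability times $A_h$ is

$$\gtrsim b^{-n/2}e^{-n\Delta^2x^2/2-nI(v)}=e^{-n(v+\Delta^2x^2-1-\ln u)/2}\ge e^{-nJ}.$$

In both cases the conditional value of the left side of (11) is $\gtrsim e^{-nJ}$. By (a), $\Pr(X\le x\sqrt n)\gtrsim e^{-n(\sqrt{2c}-x)^2/2}$. Multiplying these two estimates and using (13) proves (11). □
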